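# When are Fourier and Hermite series regression estimates pointwise consistent?

Claude

*Autonomous unpublished manuscript*

## Summary

We study the ratio of two empirical Fourier or Hermite partial sums as an estimate of $m(x)=\mathrm E\{Y|X=x\}$. The truncation point $N$ tends to infinity under the usual growth restrictions.

If the kernel of the series is squared, which in the Fourier case means using Fejér weights, the estimate converges in probability at almost every point of the design. This holds for every distribution of $X$, in every dimension, whenever $\mathrm E|Y|<\infty$. The proof extends the Fejér–Lebesgue theorem to ratios with respect to an arbitrary measure.

In one dimension the original estimate, with $N$ drawn uniformly from a dyadic block, converges in the same sense for every density of $X$, provided that $\mathrm E|Y|\log\log(3+|Y|)<\infty$. The density cannot be dispensed with. If $N$ grows at least like a power of the sample size, no moment of order $o(y\log\log y)$ is enough. A first moment is never enough, so two theorems of Greblicki and Pawlak (1985) are false as stated.

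*Key words and phrases:* Regression function, Fourier series, Hermite series, Fejér means, distribution-free consistency, covering lemma.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $\mathrm E|Y|<\infty$, and let $\mu$ be the distribution of $X$. Greblicki and Pawlak [12] proposed the estimate
$$\hat m(x)=\sum_{j=1}^nY_j\varphi_N(x,X_j)\Big/\sum_{j=1}^n\varphi_N(x,X_j),$$
where $\varphi_N$ is the kernel of the trigonometric or the Hermite series. A ratio with zero denominator is read as $0$. We call an estimate *consistent* if it tends to $m(x)$ in probability for $\mu$-almost all $x$. We call it *distribution-free consistent* if it does so for every distribution with $\mathrm E|Y|<\infty$.

Kernel estimates are distribution-free consistent by results of Devroye [5] and of Greblicki, Krzyżak and Pawlak [11]. There the kernel lies between two multiples of one nonincreasing function of the norm, so that the differentiation theorem of Besicovitch [3] applies. The series counterpart stated in [12] assumes $\mathrm E|Y|<\infty$ and a density $f$ with $f,mf\in L_p$, $p>1$. Divergent Fourier series of integrable functions are given there as a reason not to expect consistency for $p=1$. A recent preprint [15] extends almost everywhere convergence to $L\log L$, but the obstacle in $L_1$ remains.

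We examine each of these assumptions. Throughout, $N\to\infty$, and $N^d/n\to0$ for the trigonometric system or $N^{d/2}/n\to0$ for the Hermite system, where $d$ is the dimension of $X$.

1. With $\varphi_N^2$ in place of $\varphi_N$, both estimates are distribution-free consistent in every dimension (Theorem 2). The key fact is that the ratio of the Fejér means of $m\mu$ and $\mu$ tends to $m$ $\mu$-almost everywhere, for every finite measure $\mu$ and every $m\in L_1(\mu)$ (Corollary 1).

2. For $d=1$, the estimate $\hat m$ is consistent for every density if $N$ is uniform on $\{M,\dots,2M-1\}$ and $\mathrm E|Y|\log\log(3+|Y|)<\infty$. This moment also suffices for nonrandom $N$ if $f\in L_p$ for some $p>1$, $m$ is bounded and the errors are conditionally symmetric (Theorem 3).

3. The iterated logarithm is exact in both settings when $N$ grows at least like a power of $n$. For every choice of $N$ independent of the sample, a first moment is insufficient, even with a uniform design and $m=0$ (Theorem 4). This disproves Theorems 1 and 5 of [12]. It does not affect the results of [12] for bounded $Y$.

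4. No choice of $N$ independent of the sample makes $\hat m$ consistent for all designs, even for binary $Y$ (Theorem 5). For $d=1$, trigonometric Cesàro weights of order $\alpha\ge0$ give a distribution-free consistent estimate exactly when $\alpha\ge1$. The same arguments characterize distribution-free consistency among Hölder continuous convolution kernels with mild decay (Corollary 2).

For Abel means, the convergence of ratios is the relative Fatou theorem of Doob [7]. The Fejér kernel has zeros and is not comparable with a monotone function, so neither [7] nor [11] covers it. We know of no earlier pointwise result for it under an arbitrary measure. Consistency in $L_1(\mu)$ for a wide class of nonnegative kernels is known, see Devroye and Krzyżak [6].

The random truncation uses the method of Marcinkiewicz [14] and Gabisoniya [8] for strong summability. The moment condition comes from the quantity $n\mathrm P\{|Y|>n|X-x|\}$, a continuous analogue of Assani's counting function in ergodic theory. Demeter and Quas [4] showed that this counting function is finite on $L\log\log L$, and we adapt their use of the Stein–Weiss lemma [17]. Assani, Buczolich and Mauldin [2] showed that it can be infinite on $L_1$. Section 6 gives a direct construction of the same phenomenon which reaches the iterated logarithm.

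## 2. Trigonometric and Hermite series estimates

In the trigonometric case $X\in[-\pi,\pi)$ and
$$\varphi_N(x,y)=\frac{\sin\omega_N(x-y)}{2\pi\sin((x-y)/2)},\qquad \omega_N=N+\tfrac12 .$$
In the Hermite case $X\in R$, the $h_k$ are the orthonormal Hermite functions, and
$$\varphi_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y),\qquad 2\omega_N=(2N+1)^{1/2}+(2N+3)^{1/2}.$$
A *truncation rule* is a sequence $N=N(n)$, nonrandom or independent of the sample, such that
$$N\to\infty\quad\text{and}\quad\omega_N/n\to0\quad\text{in probability.}\tag{1}$$

For a function $Z$ of $(X,Y)$ put
$$T_n(Z)=n^{-1}\sum_{j=1}^nZ_j\varphi_N(x,X_j),$$
so that $\hat m(x)=T_n(Y)/T_n(1)$. Write $s_\omega(t)=\sin(\omega t)/(\pi t)$, and let $u^*$ be the uncentered Hardy–Littlewood maximal function of $u$. The constant $C$ may change from line to line.

**LEMMA 1.** *Let $x$ vary in a compact subset of $(-\pi,\pi)$ or of $R$, respectively. Then*
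$$R_N(x,y)=\varphi_N(x,y)-s_{\omega_N}(x-y)$$
*is bounded uniformly in $N,x,y$, and $\int v(y)R_N(x,y)dy\to0$ for every integrable $v$. In the Hermite case, moreover,*
$$|\varphi_N(x,y)|\le C|x-y|^{-2/3}\ \text{ for }|x-y|\ge1,\qquad|\partial_y\varphi_N(x,y)|\le C(N+1)(1+|y|)^{1/3}.\tag{2}$$

PROOF. In the trigonometric case $R_N$ is $\sin\omega_N(x-y)$ times a fixed bounded function, and the Riemann–Lebesgue lemma applies.

In the Hermite case we have $|h_k(y)|\le C(k+1)^{-1/4}$ for $y^2\le k+\frac12$, and $|h_k(y)|\le C(k+1)^{-1/12}$ for all $y$, see Askey and Wainger [1]. Hence
$$|h_k(y)|\le C(k+1)^{-1/4}(1+|y|)^{1/3}.$$
The Christoffel–Darboux formula now gives the first bound in (2). The identity $h_k'=(k/2)^{1/2}h_{k-1}-((k+1)/2)^{1/2}h_{k+1}$ gives the second.

For $x,y$ in a bounded set, $R_N=O(1/\omega_N)$ uniformly, see Sansone [16], quoted in the proof of Lemma 4 of [12]. Together with (2) this shows that $R_N$ is bounded. The remaining assertion follows by dominated convergence. ∎

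**LEMMA 2.** *Let $Z$ be bounded. Suppose that the measures $\mathrm E\{Z;X\in dy\}$ and $\mathrm E\{Z^2;X\in dy\}$ have densities $v$ and $w$, with $v\in L_p$ for some $p>1$. Under (1), $T_n(Z)\to v(x)$ in probability for almost all $x$.*

PROOF. Given $N$, the mean of $T_n(Z)$ is $\int v(y)\varphi_N(x,y)dy$. It tends to $v(x)$ almost everywhere, by Lemma 1 and the Carleson–Hunt theorem [13] for Fourier integrals.

Since $\varphi_N^2\le C\min(\omega_N^2,|x-y|^{-2})+C$, the conditional variance is at most
$$Cn^{-1}\big(\omega_Nw^*(x)+\|w\|_1\big).\tag{3}$$
This tends to zero in probability whenever $w^*(x)<\infty$. ∎

## 3. Ratios with respect to an arbitrary measure

Let $\Omega$ be $R^d$ or the torus $[-\pi,\pi)^d$, with the maximum norm. On the torus, differences are reduced modulo $2\pi$. Let $A\subset\Omega$ be a Borel set.

Continuous functions $k_N:A\times\Omega\to[0,\infty)$ are called *admissible*, with radii $r_N\to0$, if for some $C_0$ and $0<\delta\le1$,
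$$k_N(x,y)\ge1\quad\text{for }|y-x|\le r_N,\tag{4}$$
$$k_N(x,y)\le C_0\prod_{l=1}^d\big(1+|y_l-x_l|/r_N\big)^{-1-\delta},\tag{5}$$
$$|k_N(x,y)-k_N(x,y')|\le C_0\big(|y-y'|/r_N\big)^\delta .\tag{6}$$
No symmetry or monotonicity is required.

The next lemma is a covering lemma of Besicovitch type in which kernels replace balls. Its constants depend only on $d,\delta,C_0$.

**LEMMA 3.** *Let $E\subset A$ be bounded. Assign to each $x\in E$ an index $N(x)$ from a finite set. Then there are finitely many points $x_i\in E$ such that the functions $\kappa_i=k_{N(x_i)}(x_i,\cdot)$ satisfy*
$$\sum_i\kappa_i\ge1\ \text{ on }E,\qquad\sum_i\kappa_i\le C\ \text{ on }\Omega .\tag{7}$$
*If all the radii $r_{N(x)}$ are at most $\rho$, then also, for $\varepsilon>0$ and $y\in\Omega$,*
$$\sum_i\kappa_i(y)1\{|y-x_i|>\varepsilon\}\le C(\rho/\varepsilon)^\delta .\tag{8}$$

PROOF. Suppose that $x_1,\dots,x_{i-1}$ have been chosen. Among the points of $E$ at which $\kappa_1+\dots+\kappa_{i-1}<1$, choose as $x_i$ one with the largest radius, and call that radius $\rho_i$. The $\rho_i$ do not increase, and (4) gives
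$$|x_j-x_i|>\rho_i\quad\text{for }j>i.\tag{9}$$
The process therefore stops after finitely many steps, and the first inequality in (7) then holds.

Say that $i$ belongs to *generation* $g$ if $2^{-g-1}<\rho_i\le2^{-g}$. Let $S_g$ be the sum of the $\kappa_i$ in that generation. By (9), the centers of generation $g$ are more than $2^{-g-1}$ apart. Comparing (5) with a sum over $Z^d$, we obtain
$$\sum_{i\text{ in generation }g}\kappa_i(y)1\{|y-x_i|\ge R2^{-g}\}\le C(1+R)^{-\delta},\qquad R\ge0 .\tag{10}$$
Summing over $g$ with $R=\varepsilon2^g$ gives (8). Taking $R=0$ gives $S_g\le C$.

Next let $|y-y'|=\eta2^{-g}$ with $0<\eta\le1$, and let $R\ge1$. At most $CR^d$ centers of generation $g$ lie within $R2^{-g}$ of $y$. Apply (6) to these centers and (10) to the others. This gives $|S_g(y)-S_g(y')|\le C(R^d\eta^\delta+R^{-\delta})$. With $R=\eta^{-\delta/(d+\delta)}$ we get
$$|S_g(y)-S_g(y')|\le C\eta^{\delta'},\qquad\delta'=\delta^2/(d+\delta).\tag{11}$$

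Now fix $y$. Let $x_*$ be a center nearest to $y$, let $D=|y-x_*|$, and let $g_*$ be the generation of $x_*$. We divide the generations into three classes.

*First class: $2^{-g}<D$.* Every center is at distance at least $D$ from $y$. By (10), $S_g(y)\le C(D2^g)^{-\delta}$, and these bounds have a bounded sum.

*Second class: $2^{-g}\ge D$ and $g<g_*$.* All members of these generations were chosen before $x_*$, so $\sum S_g(x_*)<1$. By (11),
$$\sum S_g(y)\le1+C\sum(D2^g)^{\delta'}\le C.$$

*Third class: $2^{-g}\ge D$ and $g\ge g_*$.* The generations $g\le g_*+2$ contribute at most $C$. If $g\ge g_*+3$, then $D\le2^{-g_*-3}$ and the centers of generation $g$ were chosen after $x_*$. By (9) they are more than $2^{-g_*-2}$ away from $y$. Hence $S_g(y)\le C2^{-(g-g_*)\delta}$ by (10), which is summable.

This proves the second inequality in (7). ∎

**THEOREM 1.** *Let $\{k_N\}$ be admissible on $A$, and let $\mu,\nu$ be finite positive Borel measures on $\Omega$. For $\lambda>0$,*
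$$\mu\Big\{x\in A:\int k_N(x,y)\nu(dy)>\lambda\int k_N(x,y)\mu(dy)\text{ for some }N\Big\}\le C\nu(\Omega)/\lambda,\tag{12}$$
*where $C$ depends only on $d,\delta,C_0$. For every $m\in L_1(\mu)$ and $\mu$-almost all $x\in A$,*
$$\int k_N(x,y)|m(y)-m(x)|\mu(dy)\Big/\int k_N(x,y)\mu(dy)\to0 .\tag{13}$$

PROOF. By monotone convergence it suffices in (12) to consider a bounded part $E$ of the set and finitely many $N$. For $x\in E$, let $N(x)$ be an index for which the inequality holds. By (7),
$$\mu(E)\le\sum_i\int\kappa_i\,d\mu\le\lambda^{-1}\int\sum_i\kappa_i\,d\nu\le C\nu(\Omega)/\lambda .$$

Now fix $\varepsilon,\eta>0$. Consider the points $x\in A$ such that, for some $N\ge N_1$,
$$\int_{|y-x|>\varepsilon}k_N(x,y)\mu(dy)>\eta\int k_N(x,y)\mu(dy).$$
The same argument, with (8) in the last step, shows that these points have measure at most
$$C\eta^{-1}\mu(\Omega)\Big(\sup_{N\ge N_1}r_N/\varepsilon\Big)^\delta .$$
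This tends to zero as $N_1\to\infty$. The denominator in (13) is positive on the support of $\mu$, by (4). Thus (13) holds for continuous $m$ with compact support.

For general $m$, write $m=m_0+m_1$, with $m_0$ of this kind and $\int|m_1|d\mu$ arbitrarily small. Almost everywhere, the upper limit in (13) is at most
$$|m_1(x)|+\sup_N\int k_N|m_1|d\mu\Big/\int k_Nd\mu .$$
By (12), this exceeds $\lambda$ on a set of measure at most $C\lambda^{-1}\int|m_1|d\mu$. The assertion follows. ∎

## 4. Distribution-free consistency

Let $F_j(t)=\sin^2((j+1)t/2)/((j+1)\sin^2(t/2))$ be the Fejér kernel. In the trigonometric case $\varphi_N^2$ is a constant multiple of $F_{2N}$. Squaring the kernel then amounts to averaging the numerator and the denominator of $\hat m$ over the truncation points $0,\dots,2N$.

**LEMMA 4.** *After multiplication by constants depending on $N$, the following kernels and their $d$-fold tensor products are admissible:*

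(a) *the trigonometric Cesàro kernels of a fixed order $\alpha\ge1$, on the torus, with $r_N=1/(N+1)$;*

(b) *the Hermite kernels $\varphi_N^2$, on any compact interval and for large $N$, with $r_N=1/\omega_N$.*

PROOF. Conditions (4)–(6) are preserved by tensor products, so let $d=1$.

(a) With $A_N^\alpha=\binom{N+\alpha}{N}$, the Cesàro kernel is
$$K_N=\sum_{j\le N}w_jF_j,\qquad w_j=(j+1)A^{\alpha-2}_{N-j}/A^\alpha_N\ge0,$$
see Zygmund [18], Chapter III. Here $\sum w_j=1$ and $\sum w_j/(j+1)=\alpha/(N+\alpha)$. Therefore
$$K_N(t)\le\min\Big(N+1,\frac{\pi^2\alpha}{(N+\alpha)t^2}\Big),\qquad|K_N'|\le N(N+1).$$
For $|t|\le r_N$, Jensen's inequality gives $K_N(t)\ge\frac12\sum w_j(j+1)\ge(N+\alpha)/(2\alpha)$. So a fixed multiple of $K_N/(N+1)$ is admissible.

(b) Take a fixed multiple of $\varphi_N^2/\omega_N^2$. Lemma 1 gives (4) for large $N$. It also gives $|\varphi_N|\le C\min(\omega_N,|x-y|^{-1})$ for $|x-y|\le1$. Together with (2), this yields (5) with $\delta=1/3$.

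The same bounds show that $|\varphi_N|(1+|y|)^{1/3}\le C\omega_N$. By (2), the derivative of $\varphi_N^2/\omega_N^2$ in $y$ is then at most $C(N+1)/\omega_N\le C\omega_N$ in absolute value. This and boundedness give (6). ∎

**COROLLARY 1.** *Let $\mu$ be any finite positive measure on the $d$-dimensional torus, and let $m\in L_1(\mu)$. Let $\sigma_N$ denote the Fejér mean of degree $N$ in each variable. Then*
$$\sigma_N(m\mu)(x)/\sigma_N(\mu)(x)\to m(x)\quad\text{for }\mu\text{-almost all }x.$$

This follows from Theorem 1 and Lemma 4. For Lebesgue measure on the circle it is the Fejér–Lebesgue theorem.

We now consider the estimate
$$\tilde m(x)=\sum_{j=1}^nY_jk_N(x,X_j)\Big/\sum_{j=1}^nk_N(x,X_j).$$

**THEOREM 2.** *Let $\{k_N\}$ be admissible on $A$. Let $N=N(n)$ be nonrandom, with $N\to\infty$ and $nr_N^d\to\infty$. For every distribution with $\mathrm E|Y|<\infty$, $\tilde m(x)\to m(x)$ in probability for $\mu$-almost all $x\in A$. If $Y$ is bounded and $\sum_n\exp(-cnr_N^d)<\infty$ for all $c>0$, the convergence is almost complete.*

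*In particular, the kernel $\prod_l\varphi_N^2(x_l,y_l)$ gives a distribution-free consistent estimate on the torus if $N^d/n\to0$, and on $R^d$, with the Hermite system, if $N^{d/2}/n\to0$.*

PROOF. For $\mu$-almost all $x$ we have $\liminf_{r\to0}r^{-d}\mu\{y:|y-x|\le r\}>0$, see [5]. Put $a_N=\mathrm Ek_N(x,X)$. By (4), $a_N\ge c(x)r_N^d$ for large $N$, so $na_N\to\infty$. Let
$$U_n(Z)=(na_N)^{-1}\sum_jZ_jk_N(x,X_j).$$
For integrable $Z$, Theorem 1 gives $\mathrm EU_n(Z)\to\mathrm E\{Z|X=x\}$ for $\mu$-almost all $x\in A$.

If $|Z|\le t$, then $\operatorname{var}U_n(Z)\le C_0t^2/(na_N)\to0$. This covers $Z=1$ and $Z=Y1\{|Y|\le t\}$. For the remainder $Y''=Y1\{|Y|>t\}$, the positivity of $k_N$ gives
$$\limsup_n\mathrm E|U_n(Y'')|\le\mathrm E\{|Y''|\mid X=x\}.$$
The right side tends to zero $\mu$-almost everywhere as $t\to\infty$ through the integers. Hence $\tilde m(x)=U_n(Y)/U_n(1)\to m(x)$ in probability.

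For bounded $Z$, Bernstein's inequality gives
$$\mathrm P\{|U_n(Z)-\mathrm EU_n(Z)|>\varepsilon\}\le2\exp(-c_\varepsilon na_N),$$
which proves almost complete convergence. The last assertion follows from Lemma 4, on exhausting $R^d$ by cubes in the Hermite case. ∎

## 5. Consistency of the original estimate

We return to $d=1$ and the estimate $\hat m$. For integrable $u\ge0$ define
$$Gu(x)^2=\sup_{W>0}\ \sup_{|v|\le u}\ \frac1W\int_W^{2W}\Big|\int v(y)s_\omega(x-y)dy\Big|^2d\omega ,$$
where $v$ is real. Both parts of the next lemma are classical in substance, see [8], [14] and [17]. We include the short proofs.

**LEMMA 5.** (a) *The set $\{Gu>\lambda\}$ has outer measure at most $C\|u\|_1/\lambda$.*

(b) *If $u_k\ge0$ and $\sum_{k\ge0}\|u_k\|_1\log(k+2)<\infty$, then $\sum_ku_k^*<\infty$ almost everywhere.*

PROOF. (a) Fix $x,W,v$. Let $I_j=x+[j/W,(j+1)/W)$ and $b_j=\int_{I_j}u$. The region $|y-x|<1/W$ contributes at most $W(b_{-1}+b_0)$ to the inner integral. The rest is at most $|\hat V(\omega)|$, where
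$$V(y)=v(y)(x-y)^{-1}1\{|x-y|\ge1/W\}.$$
As in Gallagher [9], apply Plancherel's identity to the convolution of $V$ with $W1_{[0,1/W]}$. The Fourier transform of the latter has modulus at least $\sin1$ on $[W,2W]$. It follows that the mean square over $\omega$ is at most
$$C\sum_j\big(Wb_j/(1+|j|)\big)^2.\tag{14}$$

Let $F=\{u^*\le\lambda\}$, a closed set, and let $D(y)$ be the distance from $y$ to $F$. For $y\in I_j$ we have $b_j\le\lambda(1/W+D(y))$. So (14) is at most
$$C\lambda\int\frac{1/W+D(y)}{(|x-y|+1/W)^2}u(y)dy\le C\lambda u^*(x)+C\lambda\int\frac{D(y)u(y)}{|x-y|^2}dy .$$
On $F$ the first term is at most $C\lambda^2$. The last integral, integrated over $x\in F$, is at most $2\|u\|_1$. The complement of $F$ has measure at most $C\|u\|_1/\lambda$. Markov's inequality, after rescaling $\lambda$, proves (a).

(b) For a bounded interval $B$, the weak type inequality for $u_k^*$ gives
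$$\int_B\min(u_k^*,1)\le|B|(k+2)^{-2}+C\|u_k\|_1\log(k+2).$$
The right side is summable, and each $u_k^*$ is finite almost everywhere. ∎

**THEOREM 3.** *Consider either system. Let $X$ have a density $f$, and let*
$$\mathrm E|Y|\log\log(3+|Y|)<\infty.\tag{15}$$
*Then $\hat m$ is consistent in each of the following cases.*

(i) *$N$ is uniform on $\{M,\dots,2M-1\}$ and independent of the sample, where $M=M(n)\to\infty$ and $\omega_M/n\to0$.*

(ii) *$N$ is any truncation rule, $f\in L_p$ for some $p>1$, $m$ is bounded, and $Y-m(X)$ is conditionally symmetric given $X$.*

PROOF. (i) It suffices to show that $T_n(Y)\to m(x)f(x)$ in probability almost everywhere, since the denominator is the case $Y=1$.

For an integer $t$, let $H_t$ be the event $\{|Y|>t\text{ or }f(X)>t\}$. Put $Y''=Y1_{H_t}$ and $Y'=Y-Y''$. By Lemma 2,
$$T_n(Y')\to\mathrm E\{Y'|X=x\}f(x),$$
and this limit tends to $m(x)f(x)$ as $t\to\infty$. It remains to estimate $T_n(Y'')$.

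Given $N$, let $\omega$ be uniform on $[\omega_N,\omega_{N+1}]$, independently of the sample. Put $W=\omega_M$. For both systems $\omega\in[W,2W]$, its density is at most $C/W$, and $|\omega-\omega_N|\le1$. Hence $|s_\omega-s_{\omega_N}|\le1$. By Lemma 1, replacing $\varphi_N(x,X_j)$ by $s_\omega(x-X_j)$ changes $T_n(Y'')$ by at most $C\mathrm E|Y''|$ in mean absolute value.

Put
$$Z=Y''1\{|Y''|\le n|X-x|\},\qquad\Phi_n(x)=n\mathrm E\min\Big(1,\frac{Y''^2}{n^2(X-x)^2}\Big).$$
The probability that $Z_j\ne Y_j''$ for some $j\le n$ is at most $\Phi_n(x)$. Given $\omega$, the variance of $n^{-1}\sum_jZ_js_\omega(x-X_j)$ is also at most $\Phi_n(x)$.

The conditional mean of this sum is $\int v(y)s_\omega(x-y)dy$, where $v$ does not depend on $\omega$ and
$$|v(y)|\le u_t(y):=\mathrm E\{|Y''|\mid X=y\}f(y).$$
Its mean square over $\omega$ is therefore at most $C\,Gu_t(x)^2$.

To bound $\Phi_n$, define for $k\ge0$
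$$u_{t,k}(y)=2^kf(y)\,\mathrm P\{H_t,\ 2^{k-1}<\max(|Y|,1)\le2^k\mid X=y\},$$
and let $\psi_\rho(z)=\min(1/\rho,\rho/z^2)$. This function is even, is nonincreasing in $|z|$, and has integral $4$. Hence
$$\Phi_n(x)\le\sum_k(\psi_{2^k/n}*u_{t,k})(x)\le4\sum_ku_{t,k}^*(x).$$

Altogether, for $0<\varepsilon<1$ and all $n$,
$$\mathrm P\{|T_n(Y'')|>\varepsilon\}\le C(x)\varepsilon^{-2}\Big(\mathrm E|Y''|+\sum_ku_{t,k}^*(x)+Gu_t(x)^2\Big).\tag{16}$$
As $t\to\infty$, the functions $u_t$ and $u_{t,k}$ decrease to zero in $L_1$. By the weak type inequalities, $Gu_t$ and each $u_{t,k}^*$ decrease to zero almost everywhere. By (15) and Lemma 5(b), $\sum_ku_{1,k}^*$ is finite almost everywhere. So the right side of (16) tends to zero almost everywhere, which proves (i).

(ii) Lemma 2 applies to $Z=1$ and $Z=m(X)$. Apply the preceding argument to $Y-m(X)$, with $\omega=\omega_N$. All the truncated conditional means vanish by symmetry, so the term $Gu_t$ is absent. Thus $T_n(Y-m(X))\to0$ in probability almost everywhere. ∎

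For the trigonometric system, randomness of $N$ is essential in (i). Let $N$ be nonrandom and satisfy (1). Gosselin [10] showed that, along any prescribed increasing sequence of indices, the Fourier partial sums of some integrable function are unbounded almost everywhere. Passing to a positive or negative part, we find $u\ge0$ whose partial sums of orders $N(n)$ are unbounded on a set of positive measure.

Take the density $f=c(1+u)$ and the bounded response $Y=c/f(X)$. Then $T_n(Y)\to c$ by Lemma 2. By (3), $T_n(1)$ differs from the partial sum of $f$ by a term tending to zero in probability. So $\hat m$ is not consistent.

## 6. Necessity of the moment condition

The truncation step in the proof of Theorem 1 of [12] requires an integral against $|\varphi_N|$ to be small uniformly in $N$. The Lebesgue constants are unbounded, and the next theorem shows that this gap cannot be repaired.

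**THEOREM 4.** *Consider either system and any truncation rule. There is a distribution with $X$ uniform on $[0,1]$, $Y$ conditionally symmetric about $0$, and $\mathrm E\{|Y|\mid X\}\le1$, such that $\hat m(x)$ fails to converge in probability to $m(x)=0$ for almost all $x\in[0,1]$.*

*Suppose also that $\mathrm P\{N\ge n^c\}\to1$ for some $c>0$. Then, for any function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(y)=o(y\log\log y)$ at infinity, the distribution can be chosen with $\mathrm E\Psi(|Y|)<\infty$.*

PROOF. For a large integer $J$, put $L=2^J$ and $q=2L$. For $0\le j<J$, let $e_j(y)$ be the binary digit of $y$ in position $q-2^j$, and put
$$\kappa(y)=\sum_{j<J}2^je_j(y).$$
Choose an integer $b\ge L$ such that
$$\mathrm P\{\omega_N\ge10\cdot2^q\}\ge\tfrac12\quad\text{for all }n\ge2^b.\tag{17}$$
Under the additional assumption we may take $b\le CL$. Define $\eta_J(y)=2^{b+2\kappa(y)}$.

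Let $J$ run through an infinite set of large integers with $\sum1/J\le1$. Given $X=y$, let $Y$ take each of the values $\pm\eta_J(y)$ with probability $1/(2J\eta_J(y))$, and let $Y=0$ otherwise. Then $\mathrm E\{|Y|\mid X\}=\sum1/J\le1$.

If $b\le CL$, then $\log\log\eta_J\le CJ$. The contribution of $J$ to $\mathrm E\Psi(|Y|)$ is then at most
$$J^{-1}\sup_y\Psi(\eta_J(y))/\eta_J(y)=o(1).$$
These contributions are summable if the set of $J$'s is sparse enough.

By Chebyshev's inequality and the Borel–Cantelli lemma, almost every $x\in(0,1)$ has the following property for all large $J$ in the set: $e_i(x)=0$ for at least $J/4$ of the indices $1\le i<J$. Fix such $x$ and $J$, and take the sample size
$$n=2^{b+2\kappa(x)+q}.$$

Let $e_i(x)=0$, and let $\Delta$ be an integer with $2^{i-1}<\Delta\le2^i$. Let $I$ be the dyadic interval of length $2^{2\Delta-q}$ containing $x$. On $I$ the digits $e_j$ with $j>i$ are constant, while $e_0,\dots,e_i$ are independent and uniform. Adding $\Delta$ to $\kappa(x)$ changes only its binary digits $0,\dots,i$, because $e_i(x)=0$. Hence the set
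$$B_\Delta=\{y\in I:\kappa(y)=\kappa(x)+\Delta\}$$
has measure $2^{-i-1}|I|$. The sets $B_\Delta$ are disjoint, and on $B_\Delta$ we have
$$\eta_J(y)=n|I|\ge n|x-y|,\qquad|x-y|\le2^{-L}.$$

Condition on a value of $N$ with $\omega_N\ge10\cdot2^q$. The set $B_\Delta$ is a union of dyadic intervals of length $2^{-q}$, so $|\sin\omega_N(x-y)|\ge1/2$ on at least half of it. On that half, Lemma 1 gives $|\varphi_N(x,y)|\ge1/(8|x-y|)$ when $J$ is large. Consequently
$$\mathrm P\{X\in B_\Delta,\ |Y\varphi_N(x,X)|\ge n/8\mid N\}\ge\frac12\cdot\frac{2^{-i-1}|I|}{Jn|I|}=\frac{2^{-i-2}}{Jn}.$$
There are $2^{i-1}$ values of $\Delta$ for each $i$, and at least $J/4$ values of $i$. Therefore
$$\mathrm P\{|Y\varphi_N(x,X)|\ge n/8\mid N\}\ge1/(32n).$$

Given $N$, the terms of $T_n(Y)$ are independent and symmetric. By Lévy's inequality, the modulus of their sum reaches a given level with at least half the probability that the largest modulus of a term does. With (17), we obtain
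$$\mathrm P\{|T_n(Y)|\ge1/8\}\ge\tfrac14(1-e^{-1/32}).$$
This holds for infinitely many $n$, whereas $T_n(1)\to1$ in probability by Lemma 2. ∎

In this example $f=1_{[0,1]}$ and $mf=0$, so the hypotheses of Theorems 1 and 5 of [12] hold. Apart from (15), the distributional assumptions in both parts of Theorem 3 hold as well.

## 7. Necessity of a density and of a nonnegative kernel

**THEOREM 5.** *For each of the following estimates there is a distribution with $X\in I=[0,1]^d$ and $Y=m(X)\in\{0,1\}$ for which the estimate is not consistent.*

(i) *The estimate $\hat m$, with $d=1$, either system, and any truncation rule.*

(ii) *The ratio estimate with nonrandom, continuous, uniformly bounded kernels $k_n$ on $I\times I$ that satisfy the following conditions, for some $\beta>0$ and every interior point $z$: $k_n(z,z)\to1$; $k_n(z,y)\to0$ uniformly outside each neighborhood of $z$; and $k_n(z,y_n)\to-\beta$ for some points $y_n=y_n(z)\to z$.*

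PROOF. Denote the estimate by $m_n$. Describe a distribution $P$ on $I\times\{0,1\}$ by the measures $P_0,P_1$ on $I$ that correspond to $Y=0$ and $Y=1$, and require each to have mass $1/2$. With weak convergence, these distributions form a compact metrizable space. Put
$$B_n(P)=\big\{x\in I:\mathrm P\{|m_n(x)-1|<1/2\}>1/2\big\}.$$
The event in this definition is open in $x$ and the sample, for each value of $N$. Its probability is thus lower semicontinuous in $(P,x)$, and so $P_0(B_n(P))$ is lower semicontinuous in $P$. Therefore the sets
$$\mathcal U_k=\{P:P_0(B_n(P))>c\text{ for some }n\ge k\}$$
are open. We show below that they are dense for a suitable $c>0$.

Consider also the set of $P$ such that $\int\psi\,dP_0+\int(1-\psi)dP_1<1/k$ for some continuous $\psi:I\to[0,1]$. It is open. It is dense because it contains all pairs with disjoint finite supports.

By Baire's theorem, some $P$ belongs to all of these sets and to all the $\mathcal U_k$. For this $P$, the measures $P_0$ and $P_1$ are mutually singular. Thus $Y=m(X)$, and $m=0$ holds $P_0$-almost everywhere. Moreover $P_0(\limsup_nB_n(P))\ge c$, so the estimate is not consistent.

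To prove density, start with $P_0=\sum_za_z\delta_z$ and $P_1$ having disjoint finite supports in the interior of $I$. For a small $\varepsilon>0$, put
$$P_1'=(1-\varepsilon)P_1+\varepsilon P_0.$$

In case (ii), let $\theta=\beta/(1+\beta)$ and
$$P_0'=\sum_za_z\big(\theta\delta_z+(1-\theta)\delta_{y_n(z)}\big).$$
Under $P'$, Chebyshev's inequality gives
$$n^{-1}\sum_jY_jk_n(z,X_j)\to\varepsilon a_z,\qquad n^{-1}\sum_j(1-Y_j)k_n(z,X_j)\to0$$
in probability, since $\theta-(1-\theta)\beta=0$. So every $z$ lies in $B_n(P')$ for large $n$, and $P_0'(B_n(P'))\ge\theta/2$. As $P'$ can be made arbitrarily close to $P$, we may take $c=\theta/4$.

In case (i), put $\Lambda=1000/\varepsilon$. For a small $\ell>0$, let $P_0'$ have the density
$$\rho(z+t)=a_z/(\Lambda t),\qquad\ell e^{-\Lambda}<t<\ell,$$
near each $z$, and zero elsewhere. Put $A_N(x)=\int\varphi_N(x,y)P_1'(dy)$. By Lemma 1, at these points $x=z+t$,
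$$A_N(x)=\varepsilon a_zs_{\omega_N}(t)+O(1),$$
uniformly in $N$ and in small $\ell$. Fix $\ell$ so small that the remainder is at most $\varepsilon a_z/(100\ell)$ for every $z$. Then
$$|\sin\omega_Nt|\ge1/10\quad\text{implies}\quad|A_N(x)|\ge20\rho(x).\tag{18}$$

For $P_0'$-almost every $x$, Lemma 2 gives $T_n(1-Y)\to\rho(x)$ in probability. Also $T_n(Y)-A_N(x)\to0$ in probability, because $\varphi_N(x,\cdot)$ is bounded on the support of $P_1'$ uniformly in $N$. Now
$$\hat m(x)-1=-T_n(1-Y)/T_n(1).$$
By (18), $|\hat m(x)-1|<1/2$ whenever $|\sin\omega_Nt|\ge1/10$, apart from an event whose probability tends to zero.

As $\omega\to\infty$,
$$P_0'\{|\sin\omega t|<1/10\}\to\pi^{-1}\arcsin(1/10)<1/25.$$
By Fubini's theorem and Markov's inequality, for large $n$ the points at which $\mathrm P\{|\sin\omega_Nt|<1/10\}\ge1/4$ have $P_0'$-measure at most $4/25$. Hence $P_0'(B_n(P'))>1/4$ for large $n$, and we may take $c=1/4$. ∎

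**COROLLARY 2.** (a) *Let $d=1$, and let $N$ be nonrandom with $N\to\infty$ and $N/n\to0$. The trigonometric ratio estimate with Cesàro weights of order $\alpha\ge0$ is distribution-free consistent if and only if $\alpha\ge1$.*

(b) *Let $K$ be Hölder continuous on $R^d$, with $|K(u)|\le C\prod_l(1+|u_l|)^{-1-\delta}$ for some $\delta>0$. Let $h\to0$ and $nh^d\to\infty$. The kernel estimate with weights $K((x-X_j)/h)$ is distribution-free consistent if and only if $K(0)\ne0$ and $K$ does not change sign.*

PROOF. (a) Sufficiency follows from Lemma 4 and Theorem 2.

Let $\alpha<1$, and divide the kernel by its value at zero. The resulting kernels are bounded by $1$, and summation by parts shows that they tend to zero uniformly away from the diagonal. At distance $t/N$ they tend to a positive multiple of
$$\int_0^1(1-\xi)^\alpha\cos(t\xi)d\xi .$$
For $\alpha=0$ this is negative at $t=3\pi/2$. For $0<\alpha<1$ and $t=2\pi$ it equals
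$$\frac{\alpha}{2\pi}\int_0^1(1-\xi)^{\alpha-1}\sin(2\pi\xi)d\xi,$$
which is negative because $(1-\xi)^{\alpha-1}$ increases. Theorem 5(ii) applies.

(b) If $K(0)\ne0$ and $K$ has one sign, then $2K((x-y)/h)/K(0)$ is admissible, with radius a small multiple of $h$, and Theorem 2 applies. If $K(0)\ne0$ and $K$ changes sign, Theorem 5(ii) applies. If $K(0)=0$, the estimate fails for $X=0$, $Y=1$. ∎

## 8. Conclusion

The original estimate meets three separate obstacles. Divergence of Fourier series in $L_1$ is overcome by drawing the truncation point at random. The slow decay of the kernel forces a moment condition beyond integrability, and the changes of sign rule out some singular designs. Squaring the kernel removes all three.

Theorem 3 is one-dimensional and concerns convergence in probability. For nonrandom $N$ and asymmetric errors, the lower bound of Theorem 4 still applies, but we have not determined the exact moment condition.
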